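\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\rd}{\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}_n}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\CD}{{}^C\!D^\alpha}

\title{The Critical Order for Nondegeneracy of the Informational Image and Backward Uniqueness in Dissipative Fractional-Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear control system with a Caputo derivative of order $\alpha\in(0,1)$ and a fixed terminal time can be replaced by a first-order system for its informational image. Unlike the classical change of variables, this transformation may be degenerate. We show that, in dimension at least two, it is nondegenerate for all bounded measurable dissipative coefficient matrices if and only if $\alpha\le\alpha_\ast$. The number $\alpha_\ast$ is defined through the gamma function; numerically, $\alpha_\ast\approx0.617$. For $\alpha\le\alpha_\ast$, the inverse fundamental matrices grow at most polynomially, and we find the exact exponents. These exponents change at a second critical order $\alpha_0\approx0.567$. The underlying estimate holds in Hilbert spaces and requires neither linearity nor a bound on the coefficients. It gives backward uniqueness for time-dependent nonlinear dissipative equations on intervals of any length. For $\alpha\le\alpha_0$, this applies to solutions whose Caputo derivative is continuous after the initial time. For $\alpha\le\alpha_\ast$, it applies if the derivative is also $1/2$-H\"older at the terminal time. For every $\alpha>\alpha_\ast$, backward uniqueness fails for a uniformly parabolic advection--diffusion equation on the circle whose coefficients are polynomials in time.
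\end{abstract}

\section{Introduction}

This paper concerns a linear control system with a Caputo derivative of order $\alpha\in(0,1)$ on a fixed time interval $[t_0,\vartheta]$. Gomoyunov \cite{G1} reduced optimal control problems for such a system to problems for an ordinary differential equation. The state of the new system is the informational image, that is, the terminal state predicted from the history of the motion. In a first-order system, the corresponding substitution is always invertible. In a fractional system, the fundamental matrices that define it can be singular. Different initial states then have the same image, or some directions of control have no effect at certain instants. We ask when this is impossible.

We answer the question for dissipative systems with time-dependent coefficients, and the answer depends on $\alpha$. There are two critical orders $1/2<\alpha_0<\alpha_\ast<1$. Let $M$ bound the coefficient matrix, put $\Lambda=M^{1/\alpha}(\vartheta-t_0)$, and let $x(\cdot)$ be a free motion in dimension $n\ge2$.
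\begin{itemize}
\item If $\alpha\le\alpha_0$, then $\|x(\vartheta)\|\ge c_\alpha(1+\Lambda)^{-\alpha}\|x(t_0)\|$, as for a scalar equation.
\item If $\alpha_0<\alpha\le\alpha_\ast$, the same estimate holds with an explicit exponent $\varkappa(\alpha)\in(\alpha,1)$ in place of $\alpha$, and with no smaller exponent.
\item If $\alpha>\alpha_\ast$, a nonzero motion can vanish at $\vartheta$, even when the coefficients are polynomials and the system is strictly dissipative.
\end{itemize}
The first two statements come from a lower bound for the informational image that uses only the sign of $\langle\CD x,x\rangle$. This bound therefore applies to nonlinear equations and to unbounded operators as well. There it gives backward uniqueness for solutions with a stated regularity in time.

Whether two solutions of a fractional equation can meet was studied in \cite{DF,CT}. Cong and Tuan \cite{CT} proved that they cannot in scalar and triangular Lipschitz systems. From a complex zero of the Mittag-Leffler function, they also built a planar linear system in which all solutions meet. Estimates for the separation of scalar solutions are given in \cite{CT,DT}. In higher dimensions, it is known that a nontrivial solution cannot tend to an equilibrium at a power rate faster than $t^{-\alpha}$ \cite{CTT}, but this does not exclude vanishing at a prescribed time. For subdiffusion equations with a symmetric operator independent of time, the backward problem was solved in \cite{SY}. Time-dependent coefficients were treated in \cite{ZZ} by perturbation, for small terminal times and, under further conditions, for large ones. Our estimates do not restrict the length of the interval or the variation of the operator. To our knowledge, the critical orders have not appeared before.

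Three ideas used below are borrowed. Deducing positivity of a Volterra operator from the real part of its symbol is the classical frequency-domain method \cite{NS}. Positivity of fractional operators with power weights was studied, for the fractional Laplacian, in \cite{E}. To produce zeros, we use the normal-family argument that goes back to Yang and Lee \cite{YL} (see also \cite{S}). The new step is to apply weighted positivity, with the weight centered at $\vartheta$, to the difference between a motion and its informational image.

In Sect.~\ref{s2}, we formulate the problem, define the critical orders, and state the estimates together with their sharpness. Sect.~\ref{s3} treats backward uniqueness for nonlinear and infinite-dimensional systems. Each of these sections ends with an example. All proofs are collected in Appendix.

\section{Nondegeneracy Problem}\label{s2}

\subsection{Preliminaries}

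Fix $\alpha\in(0,1)$ and $t_0<\vartheta$, and put $T=\vartheta-t_0$. Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The space $\mathbb{R}^n$ carries the Euclidean norm, and matrices carry the operator norm. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line.

Put $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $K(t)=0$ for $t\le0$. By a \emph{process} in $H$ we mean a pair $(x(\cdot),\varphi(\cdot))$ with the following properties. The function $x:[t_0,\vartheta]\to H$ is continuous. The function $\varphi$ is Bochner integrable on $[t_0,\vartheta]$ and essentially bounded on $[t,\vartheta]$ for each $t>t_0$. Finally,
\[
 x(t)=x(t_0)+\int_{t_0}^tK(t-\tau)\varphi(\tau)\,\rd\tau,\qquad t\in(t_0,\vartheta].
\]
Then $\varphi$ is the Caputo derivative $\CD x$ almost everywhere (see, e.g., \cite{SKM}). The process is \emph{dissipative} if
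\begin{equation}\label{diss}
 \langle\varphi(t),x(t)\rangle\le0\quad\text{for a.e. }t\in[t_0,\vartheta].
\end{equation}

\subsection{Statement of the Problem}

Consider the control system
\begin{equation}\label{system}
 (\CD x)(t)=A(t)x(t)+f(t,u(t)),\qquad x(t_0)=x_0\in\mathbb{R}^n,\quad u(t)\in\mathbb{U},
\end{equation}
where $\mathbb{U}\subset\mathbb{R}^r$ is compact and $f$ is continuous. We impose two conditions on the matrix $A$.
\begin{description}
\item[$(A.1)$] The function $A(\cdot)$ is measurable, and $M=\esssup_{t}\|A(t)\|<\infty$.
\item[$(A.2)$] $\langle A(t)x,x\rangle\le0$ for all $x\in\mathbb{R}^n$ and a.e. $t\in[t_0,\vartheta]$.
\end{description}

Let $\Phi$ be the matrix that sends $x_0$ to $x(\vartheta)$ when $f=0$. Let $F(t,\tau)$, $t_0\le\tau\le t\le\vartheta$, be the unique continuous solution of
\begin{equation}\label{F}
 F(t,\tau)=\frac{\Id}{\Gamma(\alpha)}+(t-\tau)^{1-\alpha}\int_\tau^t\frac{K(t-\xi)A(\xi)F(\xi,\tau)}{(\xi-\tau)^{1-\alpha}}\,\rd\xi
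\end{equation}
(see \cite[Propositions~3.1 and~3.2]{G2}). By \cite{G1}, the informational image $z(\cdot)$ of a motion of \eqref{system} satisfies
\begin{equation}\label{aux}
 \dot z(t)=\frac{F(\vartheta,t)f(t,u(t))}{(\vartheta-t)^{1-\alpha}},\qquad z(t_0)=\Phi x_0,\qquad z(\vartheta)=x(\vartheta).
\end{equation}
We call this reduction \emph{nondegenerate} if $\Phi$ and all the matrices $F(\vartheta,t)$, $t\in[t_0,\vartheta]$, are invertible. The problem is to find the orders $\alpha$ for which $(A.1)$ and $(A.2)$ imply nondegeneracy, and to estimate the inverse matrices.

\subsection{Critical Orders}

Introduce the meromorphic function
\[
 k(\lambda)=\frac{\Gamma(-\lambda)}{\Gamma(\alpha-\lambda)}.
\]
We call a number $c\in[\alpha,1]$ \emph{admissible} for $\alpha$ if
\[
 \Re k(c+i\xi)\ge0\quad\text{for all }\xi>0.
\]
Let $\alpha_\ast$ be the supremum of the orders $\alpha\in(0,1)$ that have an admissible number. Let $\alpha_0$ be the root in $(0,1)$ of
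\begin{equation}\label{alpha0}
 \sum_{j=1}^\infty\frac{\alpha^2}{j(j-\alpha)}=1.
\end{equation}
The left-hand side increases from $0$ to $\infty$ and equals $\ln2$ at $\alpha=1/2$. Hence the root is unique, and $\alpha_0>1/2$.

\begin{proposition}\label{P}
The inequalities $\alpha_0<\alpha_\ast<1$ hold, and an admissible number exists if and only if $\alpha\le\alpha_\ast$. In that case, there is a least admissible number $\varkappa=\varkappa(\alpha)$, and $\varkappa<1$. Moreover, $\varkappa=\alpha$ if and only if $\alpha\le\alpha_0$.
\end{proposition}

\begin{remark}
Numerical evaluation of \eqref{alpha0} and of formula \eqref{theta} below gives $\alpha_0\approx0.567$, $\alpha_\ast\approx0.617$, and $\varkappa(\alpha_\ast)\approx0.74$. These decimal values are only indicative, and no proof uses them.
\end{remark}

\subsection{Informational Image of a Dissipative Process}

Any process can be viewed as a motion of the system $\CD x=\varphi$ with the control $\varphi$. In accordance with \eqref{aux} for $A=0$, its informational image is
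\[
 \mathcal{I}(t)=x(t_0)+\int_{t_0}^tK(\vartheta-\tau)\varphi(\tau)\,\rd\tau,\qquad t\in[t_0,\vartheta].
\]
The main estimate says that dissipation of any strength can shrink this prediction only by a power of the remaining time.

\begin{theorem}\label{T1}
Let $\alpha\le\alpha_\ast$, and let $(x(\cdot),\varphi(\cdot))$ be a dissipative process in $H$.
\begin{description}
\item[$i)$] For every $t\in[t_0,\vartheta)$,
\begin{equation}\label{main}
 \|x(t_0)\|\le C\Big(\frac{T}{\vartheta-t}\Big)^{\varkappa}\|\mathcal{I}(t)\|.
\end{equation}
\item[$ii)$] If, in addition, $\|\varphi(t)\|\le M\|x(t)\|$ for a.e. $t$, then
\[
 \|x(t_0)\|\le C(1+M^{1/\alpha}T)^{\varkappa}\|x(\vartheta)\|.
\]
\end{description}
\end{theorem}

\subsection{Criterion of Nondegeneracy}

\begin{theorem}\label{T2}
Let $\alpha\le\alpha_\ast$, and let $(A.1)$ and $(A.2)$ hold. Then the reduction \eqref{aux} is nondegenerate, and, for all $t\in[t_0,\vartheta]$,
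\begin{equation}\label{inverse}
 \|\Phi^{-1}\|\le C(1+M^{1/\alpha}T)^{\varkappa},\qquad
 \|F(\vartheta,t)^{-1}\|\le C\big(1+M^{1/\alpha}(\vartheta-t)\big)^{2\varkappa}.
\end{equation}
\end{theorem}

The constants do not depend on $n$. For comparison, in a first-order system the best bound for $\|\Phi^{-1}\|$ is $e^{MT}$. The next theorem shows that both the exponents and the range of orders are exact.

\begin{theorem}\label{T3}
Let $n\ge2$.
\begin{description}
\item[$i)$] If $\alpha\le\alpha_\ast$, then neither inequality in \eqref{inverse} remains true when $\varkappa$ is replaced by a smaller number, whatever the constant $C$.
\item[$ii)$] If $\alpha>\alpha_\ast$, then there are $a>0$, $b\in\mathbb{R}$, and a polynomial $g$, positive on $[t_0,\vartheta]$, such that $\Phi=0$ for the planar system with
\begin{equation}\label{planar}
 A(t)=g(t)\begin{pmatrix}-a&-b\\ b&-a\end{pmatrix}.
\end{equation}
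There is also a system of this form with $F(\vartheta,t_0)=0$. Consequently, $(A.1)$ and $(A.2)$ do not imply nondegeneracy in any dimension $n\ge2$.
\end{description}
\end{theorem}

\begin{example}
In \eqref{system}, let $f(t,u)=u$, and let $\mathbb{U}$ be the unit ball of $\mathbb{R}^n$. We minimize $\langle l,x(\vartheta)\rangle$, where $l\ne0$. By \eqref{aux}, the cost equals
\[
 \langle l,\Phi x_0\rangle+\int_{t_0}^\vartheta\frac{\langle F(\vartheta,t)^\top l,u(t)\rangle}{(\vartheta-t)^{1-\alpha}}\,\rd t.
\]
Under the assumptions of Theorem~\ref{T2}, the continuous function $F(\vartheta,\cdot)^\top l$ has no zeros. Hence the optimal control is unique up to a null set and equals
\[
 u^\circ(t)=-F(\vartheta,t)^\top l/\|F(\vartheta,t)^\top l\|.
\]
It is continuous on $[t_0,\vartheta]$, however long the interval is and however rapidly $A(\cdot)$ varies. In contrast, for $\alpha>\alpha_\ast$, the whole velocity set of system \eqref{aux} can collapse to the origin at some instant.
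\end{example}

\section{Backward Uniqueness}\label{s3}

We now apply Theorem~\ref{T1} to the difference of two solutions of
\begin{equation}\label{nonlinear}
 (\CD x)(t)=\mathcal{A}(t,x(t)),\qquad t\in(t_0,\vartheta].
\end{equation}
Here $\mathcal{A}(t,\cdot)$ is a single-valued map from a set $D(t)\subset H$ into $H$, and
\begin{equation}\label{monotone}
 \langle\mathcal{A}(t,x)-\mathcal{A}(t,y),x-y\rangle\le0,\qquad x,y\in D(t).
\end{equation}
A \emph{solution} is a process such that $\varphi(\cdot)$ is continuous on $(t_0,\vartheta]$, and $x(t)\in D(t)$ and $\varphi(t)=\mathcal{A}(t,x(t))$ for all $t\in(t_0,\vartheta]$.

\subsection{Lipschitz Systems}

\begin{corollary}\label{Cor}
Let $\alpha\le\alpha_\ast$. Suppose that $\mathcal{A}:[t_0,\vartheta]\times\mathbb{R}^n\to\mathbb{R}^n$ is continuous, is $M$-Lipschitz in $x$, and satisfies \eqref{monotone}. Then $x(t_0)\mapsto x(\vartheta)$ is a homeomorphism of $\mathbb{R}^n$, and its inverse is Lipschitz with constant $C(1+M^{1/\alpha}T)^\varkappa$.
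\end{corollary}

Thus the terminal value problem is well posed for these systems. Since $\vartheta$ is arbitrary, their trajectories never meet. By Theorem~\ref{T3}, both conclusions can fail when $\alpha>\alpha_\ast$ and $n\ge2$.

\subsection{Evolution Equations}

In the next theorem, $\mathcal{A}$ need not be bounded or continuous in either variable. Regularity is required of the solutions only.

\begin{theorem}\label{T4}
Let $\alpha\le\alpha_\ast$.
\begin{description}
\item[$i)$] Let \eqref{monotone} hold, and let $(x_j(\cdot),\varphi_j(\cdot))$, $j=1,2$, be solutions of \eqref{nonlinear} such that
\begin{equation}\label{holder}
 \|\varphi_j(t)-\varphi_j(\vartheta)\|=o\big((\vartheta-t)^{\varkappa-\alpha}\big),\qquad t\to\vartheta.
\end{equation}
If $x_1(\vartheta)=x_2(\vartheta)$, then $x_1(t_0)=x_2(t_0)$.
\item[$ii)$] If $\alpha>\alpha_0$ and $0<\gamma<\varkappa-\alpha$, then statement $i)$ becomes false when the right-hand side of \eqref{holder} is replaced by $O((\vartheta-t)^\gamma)$, even for linear maps $\mathcal{A}(t,\cdot)$ in $\mathbb{R}^2$.
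\end{description}
\end{theorem}

For $\alpha\le\alpha_0$, every solution satisfies \eqref{holder}, since $\varkappa=\alpha$. For $\alpha_0<\alpha\le\alpha_\ast$, we have $\varkappa-\alpha<1-\alpha_0<1/2$. It is then enough that the $\varphi_j$ be $1/2$-H\"older at $\vartheta$.

\begin{example}
Let $H=L^2(\mathbb{T}^d)$, where $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$. Consider the equation
\begin{equation}\label{pde}
 \CD v=\operatorname{div}_y\big(\mathbf{a}(t,y)\nabla_y v\big)+\mathbf{b}(t,y)\cdot\nabla_y v-q(t,y)v
\end{equation}
with $D(t)=H^2(\mathbb{T}^d)$. Let the coefficients be smooth in $y$, let $\mathbf{a}$ be positive semidefinite, and let $2q+\operatorname{div}_y\mathbf{b}\ge0$. Integration by parts gives \eqref{monotone}. Hence, for $\alpha\le\alpha_\ast$, the terminal value determines the initial value among the solutions whose Caputo derivative is $1/2$-H\"older at $\vartheta$.

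Now let $\alpha>\alpha_\ast$, and take $a$, $b$, and $g$ from Theorem~\ref{T3} with $\Phi=0$. The complex solution of $\CD x=(-a+ib)g(t)x$, $x(t_0)=1$, vanishes at $\vartheta$. Therefore $v(t,y)=\Re(x(t)e^{iy})$ satisfies
\[
 \CD v=g(t)(a\,v_{yy}+b\,v_y),\qquad v(t_0,y)=\cos y,\qquad v(\vartheta,y)=0.
\]
Since $\CD x$ is bounded, $x$ is H\"older continuous with exponent $\alpha>1/2$, and so is $\CD v$. Thus, in this class of solutions, backward uniqueness holds for all the equations \eqref{pde} described above if and only if $\alpha\le\alpha_\ast$.
\end{example}

\appendix
\section*{Appendix: Proofs}

We repeatedly use the following consequence of Stirling's formula:
\begin{equation}\label{stirling}
 k(\lambda)=(-\lambda)^{-\alpha}\big(1+O(|\lambda|^{-1})\big),\qquad|\lambda|\to\infty,\quad\Re\lambda\le1,
\end{equation}
locally uniformly in $\alpha$. The function $k$ has simple poles at $0$ and $1$, is negative on $(0,\alpha)$, and has a simple zero at $\alpha$ with $k'(\alpha)>0$. Also, $k(\bar\lambda)=\overline{k(\lambda)}$.

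\medskip
\noindent{\it Proof of Proposition~\ref{P}}\quad
For $c\in[\alpha,1]$, put
\[
 E_c=\{\xi>0:\Re k(c+i\xi)<0\},\qquad
 S_c=\mathbf{1}_{[c-\alpha,c]}+\sum_{j=1}^\infty\mathbf{1}_{[j-c,j-c+\alpha]}.
\]
The number $c$ is admissible exactly when $E_c$ is empty. Gauss's product for the gamma function gives
\[
 k(\lambda)=\frac{\lambda-\alpha}{\lambda}\lim_{m\to\infty}m^{-\alpha}\prod_{j=1}^m\frac{j+\alpha-\lambda}{j-\lambda}.
\]
Adding the arguments of the factors, we obtain, for $\xi>0$,
\begin{equation}\label{theta}
 \arg k(c+i\xi)=\int_0^\infty\frac{\xi\,S_c(s)}{s^2+\xi^2}\,\rd s.
\end{equation}
This number lies in $(0,\pi)$, because $0\le S_c\le2$ and $S_c$ is not constant almost everywhere. Hence
\begin{equation}\label{G}
 \xi\in E_c\iff G_c(\xi^2)>0,\qquad G_c(v)=\int_0^\infty\frac{S_c(s)-1}{s^2+v}\,\rd s.
\end{equation}

First let $c=\alpha$ or $c=1$. Then $S_c-1\ge0$ on $(0,\alpha)$ and $S_c-1\le0$ a.e. on $(\alpha,\infty)$. The ratio $(\alpha^2+v)/(s^2+v)$ decreases in $v$ for $s<\alpha$ and increases for $s>\alpha$. So $(\alpha^2+v)G_c(v)$ is strictly decreasing, and
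\begin{equation}\label{ends}
 \text{each of $E_\alpha$ and $E_1$ is empty or is an interval with left endpoint $0$.}
\end{equation}
Since $S_\alpha=1$ near $s=0$, we have
\[
 G_\alpha(+0)=\sum_{j=1}^\infty\Big(\frac1{j-\alpha}-\frac1j\Big)-\frac1\alpha.
\]
Thus $c=\alpha$ is admissible if and only if $G_\alpha(+0)\le0$, that is, if and only if $\alpha\le\alpha_0$.

The function $S_1$ is obtained from $S_\alpha$ by moving each interval $[j-\alpha,j]$, $j\ge2$, to the left. Hence $G_\alpha\le G_1$. If $c=1$ is admissible, then so is $c=\alpha$, and therefore $1$ is never the least admissible number.

For fixed $c$, the function $S_c$ increases with $\alpha$. A number admissible for one order is thus admissible for all smaller orders. By continuity of $k$, the admissible pairs $(\alpha,c)$ form a relatively closed subset of $(0,1)\times[0,1]$. If $\alpha>1/2$, then $S_c=2$ on $[1-\alpha,\alpha]$ for every $c\in[\alpha,1]$. For $\xi=\sqrt{1-\alpha}$, the integral \eqref{theta} then tends to $\pi$ as $\alpha\to1$, uniformly in $c$. Consequently $\alpha_\ast<1$, admissible numbers exist exactly for $\alpha\le\alpha_\ast$, and there is a least one.

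It remains to prove that $\alpha_\ast>\alpha_0$. Let $\alpha=\alpha_0$. The strict monotonicity above gives $\Re k(\alpha+i\xi)>0$ for $\xi\ne0$. We claim that, for $c>\alpha$ close to $\alpha$, we have $\Re k(c+i\xi)>0$ for all real $\xi$. For small $|\xi|$, this follows from $\Re k'>0$ near $\alpha$. For large $|\xi|$, it follows from \eqref{stirling}, and for the remaining $\xi$, from compactness. Fix such a $c$. By \eqref{stirling} and compactness again, it stays admissible for orders slightly greater than $\alpha_0$.
\qed

\medskip
Let $\mathcal{D}$ be the connected component containing $(0,\alpha)$ of the open set on which $k$ is finite and $\Re k<0$.

\begin{lemma}\label{LD}
If $\alpha\le\alpha_\ast$, then $\sup\{\Re\lambda:\lambda\in\mathcal{D}\}\ge\varkappa$. If $\alpha>\alpha_\ast$, then $1+i\xi\in\mathcal{D}$ for all small $\xi>0$.
\end{lemma}

\begin{proof}
We first show that every nonempty $E_c$ is an interval. By \eqref{G}, $S_c=2$ on a set of positive measure. Up to a null set, this set is the interval $[s_1,s_2]=[c-\alpha,c]\cap[1-c,1-c+\alpha]$, and $S_c\le1$ a.e. outside it. Suppose that $0<v_1<v_2<v_3$, $G_c(v_1)>0$, $G_c(v_2)\le0$, and $G_c(v_3)>0$. In the expansion
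\[
 q(s)=\frac{(s^2-s_1^2)(s_2^2-s^2)}{(s^2+v_1)(s^2+v_2)(s^2+v_3)}=\sum_{j=1}^3\frac{b_j}{s^2+v_j},
\]
we have $b_1<0$, $b_2>0$, and $b_3<0$. Since $(S_c-1)q\ge0$ a.e., we get the contradiction
\[
 0\le\int_0^\infty(S_c(s)-1)q(s)\,\rd s=\sum_{j=1}^3b_jG_c(v_j)<0.
\]

For $\alpha\le\alpha_0$, the lemma follows from $(0,\alpha)\subset\mathcal{D}$. Let $\alpha>\alpha_0$, and let $\beta\in[\alpha,1]$ be such that $[\alpha,\beta]$ contains no admissible number. The set
\[
 \{c+i\xi:\ \alpha\le c\le\beta,\ \xi\in E_c\}
\]
is relatively open in the half-strip, and its vertical sections are nonempty intervals. Hence it is connected. By \eqref{ends}, it contains $\alpha+i\xi$ for all small $\xi>0$.

The map $k$ is conformal near $\alpha$. The local preimage of a small left half-disc centered at $0$ is therefore connected. It contains both these points $\alpha+i\xi$ and points of $(0,\alpha)$. So the whole set above lies in $\mathcal{D}$. It remains to take any $\beta\in[\alpha,\varkappa)$ if $\alpha\le\alpha_\ast$, and $\beta=1$ otherwise, using \eqref{ends} once more.
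\end{proof}

In the next two lemmas, $\alpha\le\alpha_\ast$, and time is measured backward from the terminal instant. We consider $w_\infty\in H$ and functions $\psi$ and $w$ such that
\begin{equation}\label{half}
\begin{gathered}
 \int_0^\infty\|\psi(s)\|s^{\alpha-1}\,\rd s<\infty,\qquad
 w(r)=w_\infty+\int_r^\infty K(s-r)\psi(s)\,\rd s,\quad r\ge0,\\
 w\text{ is essentially bounded},\qquad\langle\psi(r),w(r)\rangle\le0\text{ for a.e. }r>0.
\end{gathered}
\end{equation}

\begin{lemma}\label{L1}
Let \eqref{half} hold, let $0<\delta\le R$, and let $\psi=0$ on $(0,\delta)$. Put $z=w(0)$ and $\eta=R^{-\alpha}\esssup_{r>R}r^{2\alpha}\|\psi(r)\|$. Then
\begin{gather}
 \int_0^\delta K(r)\|w(r)\|\,\rd r\le C\delta^\alpha\|z\|,\label{L1a}\\
 \|w_\infty\|\le C(R/\delta)^\varkappa\|z\|+C\eta.\label{L1b}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: an energy identity.} Working in the complexification of $H$, put
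\[
 \widehat\psi(\lambda)=\int_0^\infty\psi(s)s^{\alpha-1-\lambda}\,\rd s,\quad\Re\lambda\ge0,
 \qquad
 Q(\psi)=\frac1{2\pi}\int_{\mathbb{R}}\Re k(\varkappa+i\xi)\,\|\widehat\psi(\varkappa+i\xi)\|^2\,\rd\xi.
\]
Since $\varkappa$ is admissible, $Q\ge0$, and $\sqrt Q$ satisfies the triangle inequality. For $0<\Re\lambda<1$ and $s>0$, analytic continuation of the beta integral gives the absolutely convergent formula
\[
 \int_0^\infty\big(K(s-r)-K(s)\big)r^{-\lambda-1}\,\rd r=k(\lambda)s^{\alpha-1-\lambda}.
\]
Hence the function $y(r)=w(r)-z=\int_0^\infty(K(s-r)-K(s))\psi(s)\,\rd s$ satisfies
\begin{equation}\label{mellin}
 \int_0^\infty y(r)r^{-\lambda-1}\,\rd r=k(\lambda)\widehat\psi(\lambda),\qquad0<\Re\lambda<1.
\end{equation}

The functions $Y(\sigma)=e^{-\varkappa\sigma}y(e^\sigma)$ and $\Psi(\sigma)=e^{(\alpha-\varkappa)\sigma}\psi(e^\sigma)$ are integrable on $\mathbb{R}$. Their Fourier transforms are $k\widehat\psi$ and $\widehat\psi$ on the line $\Re\lambda=\varkappa$. Let $Y_\varepsilon$ be the convolution of $Y$ with the Gaussian whose Fourier transform is $e^{-\varepsilon\xi^2}$. Then
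\[
 \int_{\mathbb{R}}\langle Y_\varepsilon,\Psi\rangle\,\rd\sigma
 =\frac1{2\pi}\int_{\mathbb{R}}e^{-\varepsilon\xi^2}\Re k(\varkappa+i\xi)\,\|\widehat\psi(\varkappa+i\xi)\|^2\,\rd\xi.
\]
The function $Y$ is essentially bounded on $[\ln\delta-1,\infty)$. So, as $\varepsilon\to0$, the functions $Y_\varepsilon$ remain uniformly bounded on the support of $\Psi$ and converge to $Y$ a.e. We use dominated convergence on the left and monotone convergence on the right. Together with \eqref{half}, this yields
\begin{equation}\label{energy}
 Q(\psi)=\int_\delta^\infty\langle w(r)-z,\psi(r)\rangle r^{\alpha-1-2\varkappa}\,\rd r\le\|z\|\,\|\widehat\psi(2\varkappa)\|<\infty.
\end{equation}

\emph{Step 2: a bound for $Q$.} The function $\xi\mapsto\Re k(\varkappa+i\xi)$ is real-analytic and nonnegative. By \eqref{stirling}, it is equivalent to $|\xi|^{-\alpha}\cos(\pi\alpha/2)$ at infinity. It thus has finitely many zeros, all of even order. List them as $\xi_1,\dots,\xi_d$, each with half its order, where $d=0$ is allowed. Put
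\[
 p(\lambda)=\prod_{j=1}^d(\lambda-\varkappa-i\xi_j),\quad
 p_+(\lambda)=\frac{p(\lambda)}{(1+\lambda)^{d+\alpha/2}},\quad
 p_-(\lambda)=\frac{p(\lambda)}{(2-\lambda)^{d+\alpha/2}}.
\]
The functions $p_+$ and $p_-$ are bounded and holomorphic in $\Re\lambda\ge\varkappa$ and $\Re\lambda\le\varkappa$, respectively. They have no zeros off the line $\Re\lambda=\varkappa$, and $|p_\pm|^2\le C\Re k$ on this line.

A bounded holomorphic function in a half-plane that is continuous up to the boundary is the Poisson integral of its boundary values. Let $N$ be the $L^2$-norm of these boundary values. Then the $L^2$-norm on each parallel line is at most $N$, and the value at distance $\rho$ from the boundary has norm at most $N/\sqrt{\pi\rho}$.

We apply this to $\delta^\lambda p_+(\lambda)\widehat\psi(\lambda)$. This function is bounded in $\Re\lambda\ge\varkappa$ because $\psi=0$ on $(0,\delta)$, and for it $N\le C\delta^\varkappa\sqrt{Q(\psi)}$. At $\lambda=2\varkappa$, we get $\|\widehat\psi(2\varkappa)\|\le C\delta^{-\varkappa}\sqrt{Q(\psi)}$. Now \eqref{energy} gives
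\begin{equation}\label{Qbound}
 \sqrt{Q(\psi)}\le C\delta^{-\varkappa}\|z\|.
\end{equation}

\emph{Step 3: proof of \eqref{L1a}.} On the line $\Re\lambda=c$ with $c=(1+\varkappa)/2$, we have $|k|\le C|p_+|$. By \eqref{mellin}, Plancherel's theorem, and Step~2,
\[
 \int_0^\infty\|y(r)\|^2r^{-2c-1}\,\rd r\le C\delta^{2\varkappa-2c}Q(\psi)\le C\delta^{-2c}\|z\|^2.
\]
The Cauchy--Schwarz inequality gives $\int_0^\delta r^{\alpha-1}\|y(r)\|\,\rd r\le C\delta^\alpha\|z\|$. Since $w=y+z$, inequality \eqref{L1a} follows.

\emph{Step 4: proof of \eqref{L1b}.} We may assume that $\eta<\infty$. Write $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\mathbf{1}_{(0,R]}$. The function $k$ is bounded on $\Re\lambda=\varkappa$, so
\[
 Q(\psi_2)\le C\int_R^\infty\|\psi(r)\|^2r^{2\alpha-2\varkappa-1}\,\rd r\le C\eta^2R^{-2\varkappa},
 \qquad\|\widehat\psi_2(0)\|\le\eta/\alpha.
\]
The function $\widehat\psi_1$ is entire, and $R^\lambda p_-(\lambda)\widehat\psi_1(\lambda)$ is bounded in $\Re\lambda\le\varkappa$. Evaluating it at $\lambda=0$ and using \eqref{Qbound}, we obtain
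\[
 \|\widehat\psi_1(0)\|\le CR^\varkappa\sqrt{Q(\psi_1)}
 \le CR^\varkappa\big(\sqrt{Q(\psi)}+\sqrt{Q(\psi_2)}\big)\le C(R/\delta)^\varkappa\|z\|+C\eta.
\]
It remains to note that $w_\infty=z-\widehat\psi(0)/\Gamma(\alpha)$.
\end{proof}

\begin{lemma}\label{L2}
Let \eqref{half} hold with $\psi$ essentially bounded, and let $0<\delta_0\le R_0$. Suppose that
\[
 \|\psi(r)\|\le\delta_0^{-\alpha}\|w(r)\|\ \text{ a.e. on }(0,\delta_0),\qquad
 \|\psi(r)\|\le R_0^\alpha r^{-2\alpha}\|w(r)\|\ \text{ a.e. on }(R_0,\infty).
\]
Then $\|w_\infty\|\le C(R_0/\delta_0)^\varkappa\|w(0)\|$.
\end{lemma}

\begin{proof}
Put $\delta=\varepsilon\delta_0$ and $R=R_0/\varepsilon$, where $\varepsilon\in(0,1)$ will be chosen small in terms of $\alpha$ only. Until the last line, the constants do not depend on $\varepsilon$. Let $w_1$ correspond in \eqref{half} to $w_\infty$ and $\psi\mathbf{1}_{(\delta,\infty)}$, and put $z=w_1(0)$. Since $w_1$ is bounded and $w_1=w$ on $(\delta,\infty)$, Lemma~\ref{L1} applies to this pair.

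We have $\int_r^\infty K(s-r)s^{-2\alpha}\,\rd s=r^{-\alpha}\Gamma(\alpha)/\Gamma(2\alpha)$. Hence $m=\esssup_{r>R}\|w(r)\|$ satisfies $m\le\|w_\infty\|+C\varepsilon^\alpha m$. For small $\varepsilon$, this gives $m\le2\|w_\infty\|$, and so $\eta\le2\varepsilon^\alpha\|w_\infty\|$. The last term in \eqref{L1b} can then be absorbed:
\begin{equation}\label{absorbed}
 \|w_\infty\|\le C(R/\delta)^\varkappa\|z\|.
\end{equation}

Next, put $J=\int_0^\delta K(r)\|w(r)\|\,\rd r$. For $0\le r<\delta$,
\[
 \|w(r)-w_1(r)\|\le\delta_0^{-\alpha}\int_r^\delta K(s-r)\|w(s)\|\,\rd s.
\]
Moreover, $\int_0^sK(r)K(s-r)\,\rd r=s^{2\alpha-1}/\Gamma(2\alpha)\le C\delta^\alpha K(s)$ for $s\le\delta$. With \eqref{L1a}, this gives $J\le C\delta^\alpha\|z\|+C\varepsilon^\alpha J$. For small $\varepsilon$, we obtain $J\le C\delta^\alpha\|z\|$ and
\[
 \|w(0)-z\|\le\delta_0^{-\alpha}J\le C\varepsilon^\alpha\|z\|\le\|z\|/2.
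\]
Thus $\|z\|\le2\|w(0)\|$, and \eqref{absorbed} completes the proof.
\end{proof}

\noindent{\it Proof of Theorem~\ref{T1}}\quad
Inequality \eqref{main} is trivial for $t=t_0$. For $t\in(t_0,\vartheta)$, put $\delta=\vartheta-t$, $R=T$, and $w_\infty=x(t_0)$. Let $\psi(r)=\varphi(\vartheta-r)$ on $(\delta,T)$ and $\psi=0$ elsewhere. Then $w(r)=x(\vartheta-r)$ on $(\delta,T)$, and $w=x(t_0)$ on $(T,\infty)$. On $(0,\delta)$, the function $w$ is bounded because $x$ and $\varphi$ are essentially bounded on $[t,\vartheta]$. So \eqref{half} follows from \eqref{diss}. Here $w(0)=\mathcal{I}(t)$ and $\eta=0$, and \eqref{L1b} is \eqref{main}.

For $ii)$, take $\psi(r)=\varphi(\vartheta-r)$ on the whole of $(0,T)$, so that $w(0)=x(\vartheta)$. Apply Lemma~\ref{L2} with $\delta_0=T/(1+M^{1/\alpha}T)$ and $R_0=T$.
\qed

\medskip
\noindent{\it Proof of Theorem~\ref{T2}}\quad
The statement about $\Phi$ is Theorem~\ref{T1}, $ii)$, for the free motions of \eqref{system}. The matrix $F(\vartheta,\vartheta)$ equals $\Id/\Gamma(\alpha)$. Fix $\tau\in[t_0,\vartheta)$ and $l\in\mathbb{R}^n$, and put
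\[
 h=\vartheta-\tau,\qquad w(r)=F\Big(\tau+\frac h{1+r},\tau\Big)l,\quad r\ge0.
\]
In \eqref{F}, substitute $t=\tau+h/(1+r)$ and $\xi=\tau+h/(1+s)$. Since $t-\xi=h(s-r)/((1+r)(1+s))$, we obtain
\begin{equation}\label{moebius}
\begin{gathered}
 w(r)=\frac l{\Gamma(\alpha)}+\int_r^\infty K(s-r)\psi(s)\,\rd s,\\
 \psi(s)=\frac{h^\alpha}{(1+s)^{2\alpha}}A\Big(\tau+\frac h{1+s}\Big)w(s).
\end{gathered}
\end{equation}
The function $w$ is bounded, so \eqref{half} holds by $(A.1)$ and $(A.2)$. Lemma~\ref{L2} applies with $R_0=1+M^{1/\alpha}h$ and $\delta_0=1/R_0$. It gives $\|l\|\le CR_0^{2\varkappa}\|F(\vartheta,\tau)l\|$, as required.
\qed

\medskip
\noindent{\it Proof of Theorem~\ref{T3}}\quad
It is enough to treat $n=2$, since a zero block can be added to $A$. We identify $\mathbb{R}^2$ with $\mathbb{C}$. Multiplication by any $\mu$ in $\Pi=\{\mu:\Re\mu<0\}$ is dissipative.

\emph{Step 1: a family of systems.} For $\mu\in\mathbb{C}$ and $\sigma\ge0$, define $W$ and $Z$ by
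\begin{gather*}
 W(\sigma,\mu)=1+\frac\mu{\Gamma(\alpha)}\int_0^\sigma\big(1-e^{-(\sigma-s)}\big)^{\alpha-1}W(s,\mu)\,\rd s,\\
 Z(\sigma,\mu)=1+\frac\mu{\Gamma(\alpha)}\int_0^\sigma W(s,\mu)\,\rd s.
\end{gather*}
Let $\rho>0$. Consider the integral equation in \eqref{half} with $w_\infty=1$ and $\psi(r)=\mu r^{-\alpha}\mathbf{1}_{[\rho e^{-\sigma},\rho]}(r)w(r)$. Its solution equals $W(\ln(\rho/r),\mu)$ on $[\rho e^{-\sigma},\rho]$, and $w(0)=Z(\sigma,\mu)$. This gives two systems of the form $A(t)=\mu g_0(t)$, where $g_0\ge0$ is bounded and piecewise continuous.

In the first, $g_0(t)=(\vartheta-t)^{-\alpha}$ for $\vartheta-t\ge Te^{-\sigma}$, and $g_0=0$ otherwise. Then
\begin{equation}\label{first}
 \Phi=Z(\sigma,\mu),\qquad M^{1/\alpha}T=|\mu|^{1/\alpha}e^\sigma.
\end{equation}
In the second, $g_0(t_0+T/(1+s))=T^{-\alpha}(1+s)^{2\alpha}s^{-\alpha}$ for $e^{-\sigma/2}\le s\le e^{\sigma/2}$, and $g_0=0$ otherwise. By \eqref{moebius},
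\begin{equation}\label{second}
 \Gamma(\alpha)F(\vartheta,t_0)=Z(\sigma,\mu),\qquad M^{1/\alpha}T\le4|\mu|^{1/\alpha}e^{\sigma/2}.
\end{equation}

\emph{Step 2: small $\mu$.} For $\Re\lambda<0$, we have
\[
 \frac1{\Gamma(\alpha)}\int_0^\infty e^{\lambda s}(1-e^{-s})^{\alpha-1}\,\rd s=k(\lambda).
\]
The Neumann series shows that $W$ and $Z$ are entire in $\mu$. It also gives $|W(\sigma,\mu)|\le2e^{L\sigma}$ whenever $L>0$ and $|\mu|k(-L)\le1/2$. In particular, the functions $|Z(\sigma,\mu)|^{1/\sigma}$, $\sigma\ge1$, are locally uniformly bounded in $\mu$. For $\Re\lambda<-L$,
\begin{equation}\label{laplace}
\begin{aligned}
 \widetilde W(\lambda)&=\int_0^\infty e^{\lambda\sigma}W(\sigma,\mu)\,\rd\sigma=-\frac1{\lambda(1-\mu k(\lambda))},\\
 \widetilde Z(\lambda)&=\int_0^\infty e^{\lambda\sigma}Z(\sigma,\mu)\,\rd\sigma=-\frac1\lambda+\frac\mu{\Gamma(\alpha)\lambda^2(1-\mu k(\lambda))}.
\end{aligned}
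\end{equation}
Let $\mu\ne0$. Since $\lambda k(\lambda)\to-1/\Gamma(\alpha)$ as $\lambda\to0$, both right-hand sides are regular at $\lambda=0$. Their poles in $\Re\lambda<1$ are exactly the roots of $\mu k(\lambda)=1$.

The function $1/k$ is conformal near $0$ and vanishes at $0$. Also, $k$ is bounded in the half-plane $\Re\lambda\le\alpha/2$ outside any neighborhood of $0$. Hence, for small $|\mu|$, this half-plane contains exactly one root $\lambda(\mu)$. The root is simple, depends holomorphically on $\mu$, tends to $0$ with $\mu$, and lies in $(0,\alpha/2)$ for $\mu<0$.

The transform of $Z-e^{-\sigma}$ is $\widetilde Z(\lambda)-(1-\lambda)^{-1}$, which is $O(|\lambda|^{-2})$ by \eqref{stirling}. We invert it and move the line of integration to $\Re\lambda=\alpha/2$. For every small $\mu<0$, this gives
\begin{equation}\label{small}
 Z(\sigma,\mu)=B(\mu)e^{-\lambda(\mu)\sigma}+O(e^{-\alpha\sigma/2}),\quad\sigma\to\infty,\qquad B(\mu)\ne0.
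\end{equation}

\emph{Step 3: continuation in the absence of zeros.} Suppose that
\begin{equation}\label{nozeros}
 Z(\sigma,\mu)\ne0\quad\text{for all }\sigma\ge1,\ \mu\in\Pi.
\end{equation}
Since $Z(\sigma,0)=1$, the function $Z(\sigma,\cdot)$ is then positive on the negative half-axis. Let $Z^{1/\sigma}$ be the holomorphic branch in $\Pi$ that is positive there. These functions are locally uniformly bounded. By \eqref{small}, they converge to $e^{-\lambda(\mu)}$ for small $\mu<0$. Vitali's theorem shows that, as $\sigma\to\infty$, they converge in $\Pi$ to a holomorphic function $\Theta$.

We use the identity theorem twice. First, $\Theta(\mu)=e^{-\lambda(\mu)}$ for all small $\mu\in\Pi$, so
\begin{equation}\label{origin}
 \Theta(\mu)\to1\quad\text{as }\mu\to0,\ \mu\in\Pi.
\end{equation}
Second, $1/k$ maps $\mathcal{D}$ holomorphically into $\Pi$, and $\Theta(1/k(\lambda))=e^{-\lambda}$ for small $\lambda>0$. Since $\mathcal{D}$ is connected,
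\begin{equation}\label{continuation}
 \Theta\big(1/k(\lambda)\big)=e^{-\lambda},\qquad\lambda\in\mathcal{D}.
\end{equation}

\emph{Step 4: proof of $i)$.} Let $\alpha\le\alpha_\ast$. Then \eqref{nozeros} holds by Theorem~\ref{T2} and \eqref{first}. Given $\beta\in(0,\varkappa)$, use Lemma~\ref{LD} to choose $\lambda\in\mathcal{D}$ with $\Re\lambda>\beta$, and put $\mu=1/k(\lambda)$. By \eqref{continuation},
\begin{equation}\label{rate}
 |Z(\sigma,\mu)|=e^{-\sigma\Re\lambda+o(\sigma)},\qquad\sigma\to\infty.
\end{equation}
In view of \eqref{first} and \eqref{second}, both inequalities in \eqref{inverse}, with $\beta$ in place of $\varkappa$, fail for large $\sigma$.

\emph{Step 5: proof of $ii)$.} Let $\alpha>\alpha_\ast$, and suppose that \eqref{nozeros} holds. By Lemma~\ref{LD}, we may put $\lambda=1+i\xi$ in \eqref{continuation} and let $\xi\to+0$. Since $k$ has a pole at $1$, relation \eqref{origin} gives $1=e^{-1}$, which is absurd. Hence $Z(\sigma,\mu_0)=0$ for some $\sigma\ge1$ and $\mu_0\in\Pi$.

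Take either function $g_0$ of Step~1 for this $\sigma$. Choose polynomials $g_j$ that are positive on $[t_0,\vartheta]$, are bounded there by a common number $N$, and converge to $g_0$ a.e. For $A=\mu g_j$, expand $\Phi$ and $F(\vartheta,t_0)$ in Neumann series in $\mu$. The coefficients of $\mu^m$ are bounded by $(NT^\alpha)^m/\Gamma(m\alpha+1)$ and $(NT^\alpha)^m/\Gamma(m\alpha+\alpha)$, respectively. By dominated convergence, they tend to the coefficients for $g_0$.

Thus $\Phi$ in the first case, and $\Gamma(\alpha)F(\vartheta,t_0)$ in the second, converge locally uniformly in $\mu$ to $Z(\sigma,\mu)$. This limit vanishes at $\mu_0$ and equals $1$ at $0$. By Hurwitz's theorem, for large $j$ the approximating function has a zero $\mu=-a+ib\in\Pi$. This gives \eqref{planar} with $g=g_j$.
\qed

\medskip
\noindent{\it Proof of Corollary~\ref{Cor}}\quad
Under the Lipschitz condition, the initial value problem has a unique solution, and this solution depends continuously on $x(t_0)$ (see, e.g., \cite{CT}). By \eqref{monotone}, the difference of two solutions satisfies the assumptions of Theorem~\ref{T1}, $ii)$. Hence the map $x(t_0)\mapsto x(\vartheta)$ is injective, its inverse has the stated Lipschitz constant, and its range is closed. The range is also open by invariance of domain, so it is $\mathbb{R}^n$.
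\qed

\medskip
\noindent{\it Proof of Theorem~\ref{T4}}\quad
In $i)$, the pair $x=x_1-x_2$, $\varphi=\varphi_1-\varphi_2$ is a dissipative process with $x(\vartheta)=0$. Since $\mathcal{A}(\vartheta,\cdot)$ is single-valued, $\varphi(\vartheta)=0$. By \eqref{holder},
\[
 \mathcal{I}(t)=-\int_t^\vartheta K(\vartheta-\tau)\varphi(\tau)\,\rd\tau=o\big((\vartheta-t)^\varkappa\big).
\]
Letting $t\to\vartheta$ in \eqref{main}, we get $x(t_0)=0$.

For $ii)$, fix $\beta\in(\alpha+\gamma,\varkappa)$. By \eqref{rate}, there is $\mu\in\Pi$ with $Z(\sigma,\mu)=O(e^{-\beta\sigma})$. Then $\widetilde Z$ is holomorphic in $\Re\lambda<\beta$. The function $\widetilde W$ has the same poles, so it is holomorphic there too. By \eqref{stirling} and \eqref{laplace}, $\widetilde W(\lambda)-(1-\lambda)^{-1}=O(|\lambda|^{-1-\alpha})$. Inversion along $\Re\lambda=\alpha+\gamma$ gives $W(\sigma,\mu)=O(e^{-(\alpha+\gamma)\sigma})$.

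Put $\mathcal{A}(t,x)=\mu(\vartheta-t)^{-\alpha}x$ for $t<\vartheta$ and $\mathcal{A}(\vartheta,x)=0$. Then \eqref{monotone} holds. Define
\[
 x(t)=W\Big(\ln\frac T{\vartheta-t},\mu\Big),\quad t<\vartheta,\qquad x(\vartheta)=0,\qquad\varphi(t)=\mathcal{A}(t,x(t)).
\]
Both functions are continuous on $[t_0,\vartheta]$, and $\varphi(t)=O((\vartheta-t)^\gamma)$. The integral relation that defines a process holds for $t<\vartheta$ by the equation for $W$, and at $t=\vartheta$ by continuity. Thus $(x(\cdot),\varphi(\cdot))$ is a solution with $x(t_0)=1$ that meets the zero solution at $\vartheta$.
\qed

\end{document}
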